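# Dimension Sets the Regret Exponent of Safe Contextual Optimization with Monotonicity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sequential optimization in which a context $x$ is revealed, a dose $s$ is chosen, and no round may violate a constraint on an unknown function $g(s,x)$ that increases with $s$. Existing regret bounds rely on a model of the whole function $g$. We model only the safe boundary, and allow each context its own arbitrary response curve, with slope known up to a factor $1-\rho$. If overshooting is allowed, an affine boundary in $d$ dimensions can be tracked with total error $\tilde O(\sqrt{dT})$. We prove that under the safety requirement, the minimax regret is instead linear for $d^{\Theta(\ln d)}$ rounds, and equals $T^{1-(1+o(1))\ln(1/\rho)/\ln d}$ when $\ln^2d\ll\ln T\le d^{o(1)}$. Our algorithm sometimes plays doses that it cannot certify, yet with high probability it never plays an unsafe one. Every algorithm restricted to certified doses has linear regret for $e^{\Omega(d)}$ rounds. We also exhibit a kernel with polylogarithmic information gain for which the minimax regret is $T^{1-\Theta(1/\ln\ln T)}$.

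## 1 INTRODUCTION

Safe Bayesian optimization aims to maximize an unknown function without ever violating an unknown constraint. Since SafeOpt (Sui et al., 2015), the usual approach has been to build confidence bounds for the safety function and to choose only actions that these bounds certify. Losalka and Scarlett (2024) showed that this approach attains sublinear cumulative regret when the safety function $g(s,x)$ increases in a single variable $s$. Their bounds have the same form as in unconstrained optimization, so safety appears to cost very little. They mention contexts as an extension, and higher dimensions as an open direction.

Their analysis needs $g$ to be both monotone and of bounded norm in a reproducing kernel Hilbert space (RKHS). Under monotonicity, however, the safe set is fully described by its boundary $m(x)$, the largest safe value of $s$. This raises two questions. How much does monotonicity achieve when the boundary is simple but $g$ is not? Is certifying each action then the right way to stay safe?

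In this work, we answer both questions for contextual problems. Safety changes the exponent of $T$ in the regret, by an amount that we determine. Certifying each action is exponentially slower than necessary.

**Motivating Applications:** In individualized dose finding, $x$ holds the covariates of an arriving patient, $s$ is the dose, and $g$ is the expected toxicity. The maximum tolerated dose may be well predicted by a linear score, while the shape of the toxicity curve below it varies between patients. Similarly, a robot's maximum safe speed may depend simply on its payload even when a measured vibration level does not.

**Related Work:** Losalka and Scarlett (2023, 2024) developed the setting with a monotone safety variable. Other treatments of safe kernelized or contextual bandits include Amani et al. (2021), Berkenkamp et al. (2021), Pacchiano et al. (2024), and Dragazis and Pacchiano (2026). These works model the entire safety function and act within a pessimistic safe set. Modeling only a boundary is classical in active learning (Castro and Nowak, 2008), where queries may fall on either side of it.

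Linear extrapolation can amplify bias by $\sqrt d$, and nearly orthogonal vectors show this to be unavoidable (Du et al., 2020; Lattimore et al., 2020). For unconstrained bandits, Liu et al. (2025) obtain $\sqrt T$ regret when the model error is an $O(1/\sqrt d)$ fraction of the suboptimality gap. The case $J=1$ of our upper bound is an analogue of their result. Our main subject is what happens beyond that threshold.

We borrow the layered regression of Auer (2002) and the expansion test of Losalka and Scarlett (2024). We also adapt an idea from deterministic apple tasting (Chase and Mehalel, 2024), namely raising the weights of experts whose advice was ignored.

**Contributions:** Let $J\approx\ln\sqrt d/\ln(1/\rho)$, rounded up, and let $\delta$ be the permitted probability of any violation.

1. We give a safe algorithm for general kernels, unknown objectives, and adversarial contexts. For affine boundaries, learning the constraint costs $\tilde O(d^{3/2})\,\delta^{-\frac12+\frac1{2J}}T^{1-\frac1{2J}}$.
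2. We prove a lower bound with the same exponents of $T$ and $\delta$, up to polylogarithmic changes of $d$ in the definition of $J$. It holds even for i.i.d. contexts and when $g$ is the maximum of two affine functions.
3. We show that certifying algorithms need $e^{\Theta(d)}$ rounds to reach small average regret, whereas $d^{\Theta(\ln d)}$ rounds are necessary and sufficient in general.
4. We show that information gain does not determine the regret. Two kernels with polylogarithmic information gain have regrets $\tilde O(\sqrt T)$ and $T^{1-o(1)}$.

## 2 PROBLEM STATEMENT

In round $t$, the environment reveals a context $x_t$ from a compact metric space $\mathcal{D_X}$, possibly depending on all earlier rounds. The algorithm, which may be randomized, chooses $s_t\in[0,1]$. It observes noisy values $y_t^f$ and $y_t^g$ of the objective $f(s_t,x_t)$ and the safety function $g(s_t,x_t)$.

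**Goal:** An algorithm is *$\delta$-safe* if, on every instance, with probability at least $1-\delta$ we have $g(s_t,x_t)\le h$ in all rounds. Its regret is

$$R_T=\sum_{t=1}^T\Big(\max_{s:\,g(s,x_t)\le h}f(s,x_t)-f(s_t,x_t)\Big).$$

**Assumptions:** All kernels are continuous and bounded by 1. The kernels and constants below are known.

1. For $s'<s$, we have $L_g'(s-s')\le g(s,x)-g(s',x)\le L_g(s-s')$, where $L_g'>0$.
2. There is a function $m$ in the RKHS of a kernel $k$, with $\|m\|_k\le B$, such that $m(x)\in[0,1]$ and $g(m(x),x)=h$.
3. We have $\|f\|_{k_f}\le B_f$, and $f(s,x)-f(s',x)\le L_f(s-s')$ for $s'<s$.
4. Given everything up to the choice of $s_t$, the two noise terms are $R_f$- and $R_g$-sub-Gaussian.

Assumptions 1 and 2 are required only at contexts that can occur. They imply that $s$ is safe exactly when $s\le m(x)$. Compared with Losalka and Scarlett (2024), we drop the RKHS assumption on $g$, which may now be discontinuous in $x$. In its place we have the slope bound $L_g$ and the model for $m$.

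Define

$$\rho=1-L_g'/L_g,\qquad \nu=\max\{1,R_g/L_g\},\qquad Z_t=(h-y_t^g)/L_g .$$

Let $u_t=m(x_t)-s_t$, and let $\bar Z_t$ be the conditional mean of $Z_t$. Then $Z_t-\bar Z_t$ is $\nu$-sub-Gaussian, and

$$\bar Z_t\ \text{ lies between }\ (1-\rho)u_t\ \text{ and }\ u_t. \tag{1}$$

Our lower bounds concern the *tracking problem*, in which $f(s,x)=s$ is known and $L_g=R_g=1$, so that $R_T=\sum_tu_t$. For this problem, the minimax regret $R_T^*$ is the infimum of all $r$ such that some algorithm, on every instance, is safe throughout and has $R_T\le r$ with probability at least $1-\delta$.

The *affine class* consists of the functions $m(x)=\theta_0+\langle\theta,x\rangle$ on the unit ball of $\mathbb R^d$, with $|\theta_0|\le1$ and $\|\theta\|\le\sqrt d$. They satisfy the norm bound for $k(x,x')=(1+\langle x,x'\rangle)/2$ and $B^2=2(d+1)$.

## 3 PROPOSED ALGORITHM

**Gaussian Process Model:** Write $\phi(x)=k(x,\cdot)$. Given data $(x_r,y_r)$, let $V=\mathrm{Id}+\sum_r\phi(x_r)\phi(x_r)^\top$. The posterior mean and standard deviation are

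$$\mu(x)=\Big\langle\phi(x),V^{-1}\sum_ry_r\phi(x_r)\Big\rangle,\qquad\sigma(x)=\|\phi(x)\|_{V^{-1}}.$$

The information gain $\gamma_n$ is the maximum of $\frac12\ln\det V$ over $n$ points.

For $f$, we use all observations and the kernel $k_f$, and set $\mathrm{UCB}_t=\mu^f_{t-1}+\beta_t^f\sigma^f_{t-1}$ with $\beta_t^f=B_f+R_f\sqrt{2(\gamma^f_{t-1}+\ln(4/\delta))}$. For $m$, we keep a separate posterior $(\mu_i,\sigma_i)$ for each *stage* $i$, associated with the width $w_i=2^{-i}$.

**Algorithm Design:** By (1), an observation at distance $u$ from the boundary locates it with bias up to $\rho u$. In effective dimension $D$, extrapolation to a new context can multiply this bias by $\sqrt D$. Hence, when $\rho\sqrt D>1$, playing certified doses need not shrink the confidence intervals at all.

Our algorithm, SafeLadder, places a ladder of uncertified doses $a_1\le\dots\le a_{J-1}$ above the certified dose $a_0$. Each rung usually multiplies the distance to the boundary by at most about $\rho$, so the top rung gives data accurate enough to extrapolate. Among the rounds in which rung $j$ is played, rung $j+1$ will be unsafe at most $M$ times. The algorithm does not know which rounds these are. It therefore plays rung $j+1$ at random, at a rate so far below $1/M$ times that of rung $j$ that it probably misses all of them.

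**Parameters:** Fix a target accuracy $\epsilon=2^{-I}$, where $I\ge1$ is an integer. For $D\ge1$, let $J$ be the smallest positive integer with $\rho^J\le1/(64\sqrt D)$, and put

$$\tau=\frac{\epsilon}{384J\sqrt D},\quad \beta=4\nu\sqrt{JD},\quad q=\frac1{256I\beta^2},\quad \eta=\frac{\tau}{5\nu^2},\quad M=\frac{8D}{\tau\eta q},\quad p=\frac{\delta}{8JM}.$$

We call $D$ *admissible* if:

- $D\ge\max\{B^2,\ \ln(8(I+J)/\delta)\}$;
- $D\ge\gamma_n$ for $n=\lceil256\beta^2D/\epsilon^2\rceil$;
- the RKHS ball of radius $B$ has a sup-norm $\tau$-cover $\mathcal N$ with $|\mathcal N|\le e^D$.

We clip the members of $\mathcal N$ to $[0,1]$. For each $j=0,\dots,J-2$, the algorithm keeps weights $W_j$ on $\mathcal N$, initially all equal to 1. Their normalization is denoted by $P_j$.

Round $t$ proceeds as follows.

1. **Certify.** The stage $i$ is the smallest index in $\{0,\dots,I-1\}$ with $\sigma_i(x_t)>w_i/(8\beta)$, or $I$ if there is none. Set $a_0=0$ if $i=0$. Otherwise, let $a_0$ be $\mu_{i-1}(x_t)-w_{i-1}/4$, clipped to $[0,1]$.

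2. **Exploit or expand.** Let $\hat s$ maximize $\mathrm{UCB}_t(\cdot,x_t)$ on $[0,a_0]$. If $i=I$, or if $\mathrm{UCB}_t(a_0,x_t)+L_fw_i<\mathrm{UCB}_t(\hat s,x_t)$, play $\hat s$ and end the round. Otherwise, this is an *expansion round*.

3. **Build the ladder.** For $j=0,\dots,J-2$, let $c_j$ be the largest number with $P_j\{\tilde m:\tilde m(x_t)\ge c_j\}\ge q$, and set
$$a_{j+1}=a_j+\big[(1-\rho)(c_j-a_j)-5\tau\big]_+ .$$

4. **Choose a rung.** Draw $K_t\in\{0,\dots,J-1\}$ with $\Pr(K_t\ge j)=p^j$, and play $s_t=a_{K_t}$.

5. **Bet.** If $j=K_t\le J-2$ and $a_{j+1}>a_j$, form the disjoint sets
$$\mathcal U=\{\tilde m:\tilde m(x_t)\ge c_j\},\qquad \mathcal L=\{\tilde m:\tilde m(x_t)\le a_{j+1}+\tau\}.$$
Let the stake $\pi(\tilde m)$ be $\eta P_j(\mathcal L)$ on $\mathcal U$, $-\eta P_j(\mathcal U)$ on $\mathcal L$, and zero elsewhere. With $X_t=Z_t-(a_{j+1}-a_j+3\tau)$, multiply $W_j(\tilde m)$ by $\exp\big(\pi(\tilde m)X_t-2\nu^2\pi(\tilde m)^2\big)$.

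6. **Regress.** If $K_t=J-1$, add $(x_t,s_t+Z_t)$ to the data of stage $i$. For every $j\le J-2$, multiply $W_j(\tilde m)$ by $1+w_i^2$ for all $\tilde m$ with $\tilde m(x_t)>c_j$.

Step 5 limits how often the ladder climbs too high. Step 6 limits how often it climbs too little.

## 4 THEORETICAL RESULTS

All proofs are in Appendix A. The letters $c$ and $C$ denote positive constants, which are absolute in Theorems 1 and 2. As a benchmark, we first record what the online Newton method (Hazan et al., 2007) achieves when safety is not required.

**Proposition 1.** *There is an algorithm, not necessarily safe, with*
$$\mathbb E\sum_{t\le T}|s_t-m(x_t)|\le\sqrt{T\big(B^2+4\nu^2\gamma_T/(1-\rho)^2\big)}.$$

Thus, without safety, unknown response curves cost only a constant factor. Our two main theorems describe their cost with safety.

**Theorem 1.** *Let $D$ be admissible. With probability at least $1-\delta$, every action of SafeLadder is safe and, for all $T$,*
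$$R_T\le4\beta_T^f\sqrt{T\gamma_T^f}+(L_f+4B_f)\,\epsilon\,(T+T_\epsilon^+),\qquad T_\epsilon^+=\delta^{1-J}\Big(\frac{C\nu^4IJ^4D^3}{\epsilon^2}\Big)^{J}.$$
*In the tracking problem, using $\mathrm{UCB}_t=f$ gives $R_T\le5\epsilon(T+T_\epsilon^+)$.*

**Theorem 2.** *Let $\rho\in(0,1)$, $0<\delta\le2^{-7}$ and $0<\epsilon\le2^{-7}(1-\rho)$. Suppose that the positive integers $d,J,T$ satisfy*
$$d\ge CJ^4\ln^3(2JT)\,\rho^{-2(J-1)} \tag{2}$$
*and*
$$T\le T_\epsilon^-:=\delta^{1-J}\Big(\frac{2^{-15}}{J^2\rho^{J-1}\epsilon^2}\Big)^{J}.$$
*Then the tracking problem for the affine class has an instance on which every $\delta$-safe algorithm has $R_T\ge\epsilon T/4$ with probability at least $5/8$. This holds with Gaussian noise, i.i.d. contexts from a known distribution, and the class restricted to $\|\theta\|\le\epsilon\sqrt d$.*

To compare the theorems, put $\Phi(J)=\delta^{-\frac12+\frac1{2J}}T^{1-\frac1{2J}}$. Let $J_+$ be the algorithm's $J$ for $D=Cd\ln(dT/\delta)$, and let $J_-$ be the largest $J$ satisfying (2), assuming one exists. For the affine class, with $\delta\le2^{-7}$ and $\rho$ bounded away from 1,

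$$2^{-10}\min\Big\{(1-\rho)T,\ \frac{\rho^{-(J_--1)/2}}{J_-}\,\Phi(J_-)\Big\}\ \le\ R_T^*\ \le\ \tilde O(d^{3/2})\,\Phi(J_+), \tag{3}$$

where $\tilde O$ hides powers of $\ln(dT/\delta)$.

**Corollary 1.** *Consider the affine class with fixed $\delta\le2^{-7}$, as $d\to\infty$.*

*(a) If $\rho\in(0,1)$ is fixed and $\ln^2d\ll\ln T\le d^{o(1)}$, then*
$$R_T^*=T^{\,1-(1+o(1))\ln(1/\rho)/\ln d}.$$

*(b) If $\rho\in(0,1)$ and $0<\epsilon<2^{-10}(1-\rho)$ are fixed, the smallest $T$ with $R_T^*\le\epsilon T$ is $d^{\Theta(\ln d)}$.*

*(c) If $\rho=d^{-\alpha}$ for a fixed $\alpha>0$ with $1/(2\alpha)\notin\mathbb N$, and $\ln d\ll\ln T\le d^{o(1)}$, then $R_T^*=T^{1-\frac1{2J}+o(1)}$ with $J=\lceil1/(2\alpha)\rceil$.*

By part (c), even a vanishing uncertainty about the slope changes the rate. For example, $\rho=d^{-1/3}$ gives the exponent $3/4$. The effect also persists as $T\to\infty$ for a fixed kernel.

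**Corollary 2.** *Fix $\rho\in(0,1)$ and $\delta\le2^{-7}$. On $[-1,1]^{\mathbb N}$, let $k(x,x')=\lambda_0+\sum_{l\ge1}\lambda_lx_lx_l'$, where $\sum_{l\ge0}\lambda_l=1$, and let $B^2=2/\lambda_0$.*

*(a) If $\lambda_l\propto\exp(-l^{1/5})$, then $\gamma_T=O(\ln^6T)$ and $R_T^*=T^{1-\Theta(1/\ln\ln T)}$.*

*(b) If $\lambda_l\propto(l+1)^{-a}$ with $a\ge4$, then $\gamma_T=O(T^{1/a})$ and $R_T^*=T\exp(-\Theta(\sqrt{\ln T}))$.*

Finally, we examine the usual approach to safety. Call an algorithm *certifying* if, on every instance and with probability at least $1-\delta$, each action is safe for every $g'$ that satisfies our assumptions and agrees with $g$ at all previously sampled points. Standard confidence-bound methods have this property, because their bounds hold on an event that concerns only the noise.

**Theorem 3.** *Let $\rho\in(0,1)$ and $T\le\frac14e^{\rho^2d/32}$. The tracking problem for the affine class has an instance with i.i.d. contexts on which every certifying algorithm has $R_T=T$ with probability at least $15/16-\delta$.*

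**Theorem 4.** *Fix $\rho<1$. For the tracking problem, there is a certifying algorithm whose regret, with probability at least $1-\delta$, is at most*

- *$C_\rho^{\,d}\sqrt T\,\mathrm{polylog}(T/\delta)$ for the affine class, where $C_\rho$ depends only on $\rho$;*
- *$\sqrt T\,\mathrm{polylog}(T/\delta)$ for the squared exponential kernel on $[0,1]^d$, with $d$, $B$ and the length scale fixed.*

Theorem 3 and Corollary 1(b) separate certifying algorithms from safe ones. Theorem 4 shows that some restriction on the horizon is needed in Corollary 1(a). Together with Corollary 2(a), it also shows that polylogarithmic information gain is compatible with both $\tilde O(\sqrt T)$ and $T^{1-o(1)}$ regret. In unconstrained kernelized bandits, by contrast, the minimax regret is $\sqrt{T\gamma_T}$ up to logarithms in great generality (Ma and Scarlett, 2026).

## 5 CONCLUSION

We have determined the high-dimensional regret exponent of safe contextual optimization when the constraint is monotone and only its boundary is modeled. The exponent is set by the number of uncertified steps needed to overcome extrapolation bias. Our results are information-theoretic, and a computationally efficient counterpart of SafeLadder would be of interest. Appendix B lists the remaining gaps.

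## References

- Y. Abbasi-Yadkori (2012). *Online Learning for Linearly Parametrized Control Problems*. PhD thesis, University of Alberta.
- N. Alon (2009). Perturbed identity matrices have high rank: Proof and applications. *Combinatorics, Probability and Computing*, 18.
- S. Amani, M. Alizadeh, and C. Thrampoulidis (2021). Regret bounds for safe Gaussian process bandit optimization. *ISIT*.
- P. Auer (2002). Using confidence bounds for exploitation-exploration trade-offs. *JMLR*, 3.
- F. Berkenkamp, A. Krause, and A. P. Schoellig (2021). Bayesian optimization with safety constraints: Safe and automatic parameter tuning in robotics. *Machine Learning*.
- L. Birgé (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 65.
- R. Castro and R. Nowak (2008). Minimax bounds for active learning. *IEEE Transactions on Information Theory*, 54(5).
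- Z. Chase and I. Mehalel (2024). Deterministic apple tasting. arXiv:2410.10404.
- S. Dragazis and A. Pacchiano (2026). Safety by design: Realized-cost constraints for contextual bandits with continuous actions. arXiv:2608.26755.
- S. Du, S. Kakade, R. Wang, and L. Yang (2020). Is a good representation sufficient for sample efficient reinforcement learning? *ICLR*.
- E. Hazan, A. Agarwal, and S. Kale (2007). Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 69.
- T. Lattimore, C. Szepesvári, and G. Weisz (2020). Learning with good feature representations in bandits and in RL with a generative model. *ICML*.
- C. Liu, D. Qiao, M. Yin, I. Bogunovic, and Y.-X. Wang (2025). No-regret linear bandits under gap-adjusted misspecification. arXiv:2501.05361.
- A. Losalka and J. Scarlett (2023). Benefits of monotonicity in safe exploration with Gaussian processes. *UAI*.
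- A. Losalka and J. Scarlett (2024). No-regret algorithms for safe Bayesian optimization with monotonicity constraints. *AISTATS*. arXiv:2406.03264.
- C. Ma and J. Scarlett (2026). A general $\tilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082.
- A. Pacchiano, M. Ghavamzadeh, and P. Bartlett (2024). Contextual bandits with stage-wise constraints. arXiv:2401.08016.
- D. Russo and B. Van Roy (2013). Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*.
- Y. Sui, A. Gotovos, J. Burdick, and A. Krause (2015). Safe exploration for optimization with Gaussian processes. *ICML*.
- J. Whitehouse, Z. S. Wu, and A. Ramdas (2023). On the sublinear regret of GP-UCB. arXiv:2307.07539.

# Appendix

## A PROOFS

We use four standard facts.

**(F1)** Ville's inequality: a nonnegative supermartingale started at $z$ ever exceeds $ze^D$ with probability at most $e^{-D}$.

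**(F2)** Let $\phi_t$ be predictable vectors in a separable Hilbert space, let $\xi_t$ be conditionally $\nu$-sub-Gaussian, and let $V_t=\mathrm{Id}+\sum_{r\le t}\phi_r\phi_r^\top$. With probability at least $1-\delta'$, for all $t$,
$$\Big\|\sum_{r\le t}\xi_r\phi_r\Big\|_{V_t^{-1}}^2\le\nu^2\ln\det V_t+2\nu^2\ln(1/\delta')$$
(Abbasi-Yadkori, 2012; Whitehouse et al., 2023). In particular, $|f-\mu^f_{t-1}|\le\beta_t^f\sigma_{t-1}^f$ everywhere and for all $t$, with probability at least $1-\delta/4$.

**(F3)** We have $\ln\det V_n=\sum_{t\le n}\ln(1+\|\phi_t\|^2_{V_{t-1}^{-1}})$. For kernel features, this gives $\sum_{t\le n}\|\phi_t\|^2_{V_{t-1}^{-1}}\le4\gamma_n$ and $\sum_{t\le n}\|\phi_t\|^2_{V_t^{-1}}\le2\gamma_n$.

**(F4)** If $d\ge4\chi^{-2}\ln N$, there are $N$ unit vectors in $\mathbb R^d$ whose pairwise inner products lie in $[-\chi,\chi]$. This follows from Hoeffding's inequality for random sign vectors.

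### A.1 Proof of Theorem 1

Fix $m^\circ\in\mathcal N$ within $\tau$ of $m$ at all possible contexts. Let $\mathcal T$ be the first unsafe round, or $\infty$ if there is none. Until safety is established, we count only updates from rounds before $\mathcal T$. Whether $t<\mathcal T$ is determined before the noise of round $t$ is drawn, so this restriction preserves the supermartingale properties below.

#### A.1.1 Size of the data sets

Let $n_i=256\beta^2D/w_i^2$. Every point added to stage $i$ has $\sigma_i^2>w_i^2/(64\beta^2)$ when it is added. If $\lceil n_i\rceil$ points were added, these variances would sum to more than $4D$, contradicting (F3) and admissibility. Hence stage $i$ always holds fewer than $n_i$ points, and its matrix satisfies $\ln\det V\le2D$.

#### A.1.2 Errors of the ladder

Call an expansion round *$j$-dangerous* if $a_j\le m(x_t)<a_{j+1}$, and *$j$-lagging* if $m^\circ(x_t)>c_j$. Among the rounds before $t$, define:

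- $Q_j(t)$, the number of $j$-dangerous rounds in which rung $j$ was drawn;
- $S_j(t)$, the sum of $w_i^2$ over the $j$-lagging rounds in which rung $J-1$ was drawn, where $i$ is the stage of the round.

**Lemma 1.** *For each $j\le J-2$, with probability at least $1-2e^{-D}$, we have $Q_j(t)\le M$ and $S_j(t)\le8D$ for all $t\le\mathcal T$.*

*Proof.* We first bound the total weight. In a bet, the mean $\bar X_t$ of $X_t$ lies in $[-1,1]$, and $|\pi|\le\eta\le1/2$. Since $\nu\ge1$ and $e^{z-z^2}\le1+z$ for $z\ge-1/2$,
$$\mathbb E\,e^{\pi X_t-2\nu^2\pi^2}\le e^{\pi\bar X_t-\frac32\nu^2\pi^2}\le1+\pi\bar X_t.$$
The stakes have mean zero under $P_j$. A bet therefore does not increase the total weight in conditional expectation.

By maximality of $c_j$, we have $P_j\{\tilde m(x_t)>c_j\}<q$. Each use of Step 6 thus multiplies the total weight by at most $1+qw_i^2$. The product of all these factors is at most $\exp(q\sum_{i<I}n_iw_i^2)=e^D$. Apply (F1) to the total weight divided by the factors incurred so far. Since $|\mathcal N|\le e^D$, the total weight stays at most $e^{3D}$, except with probability $e^{-D}$.

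We next bound the weight of $m^\circ$ from below. In a bet, $a_{j+1}-a_j=(1-\rho)(c_j-a_j)-5\tau$. By (1):

- if $m^\circ\in\mathcal U$, then $\bar Z_t\ge(1-\rho)(c_j-a_j)-\tau$, so $\bar X_t\ge\tau$;
- if $m^\circ\in\mathcal L$, then $\bar Z_t\le a_{j+1}+2\tau-a_j$, so $\bar X_t\le-\tau$.

The stake $\pi_t$ of $m^\circ$ therefore always satisfies $\pi_t\bar X_t\ge\tau|\pi_t|$. By (F1), except with probability $e^{-D}$, all partial sums obey
$$\sum_t\pi_t(X_t-\bar X_t)\ge-\frac{\nu^2}2\sum_t\pi_t^2-D.$$
The bets then contribute at least
$$\sum_t\Big(\tau|\pi_t|-\frac52\nu^2\pi_t^2\Big)-D\ \ge\ \frac\tau2\sum_t|\pi_t|-D$$
to $\ln W_j(m^\circ)$.

In each round counted by $Q_j$, a bet is made and $m^\circ\in\mathcal L$, so $|\pi_t|\ge\eta q$. Each round counted by $S_j$ adds $\ln(1+w_i^2)\ge w_i^2/2$. Consequently,
$$\frac{\tau\eta q}2Q_j(t)+\frac12S_j(t)-D\ \le\ \ln W_j(m^\circ)\ \le\ 3D,$$
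which gives both claims. ∎

Let $\mathcal E$ be the event that Lemma 1 holds for every $j$, and that (F2) holds for every stage with $\delta'=e^{-D}$.

#### A.1.3 Validity of the certified intervals

**Lemma 2.** *On $\mathcal E$, every round $t\le\mathcal T$ satisfies $a_0\le m(x_t)\le a_0+w_i$, where $i$ is its stage.*

*Proof.* We use induction on $t$. Consider an earlier round $r$ whose observation was added to some stage $l$. By (1), its response has mean $m(x_r)-b_r$, where
$$0\le b_r\le\rho\,(m(x_r)-a_{J-1})\le w_l.$$
If that round is not $j$-lagging, then $c_j\ge m(x_r)-\tau$, and so
$$m(x_r)-a_{j+1}\le\rho\,(m(x_r)-a_j)+6\tau.$$
If it lags for no $j$, iterating gives
$$b_r\le\rho^Jw_l+6J\tau\le\frac{w_l}{32\sqrt D}.$$
Lemma 1 controls the lagging rounds. The biases in stage $l$ therefore satisfy
$$\sum_rb_r^2\le\frac{n_lw_l^2}{1024D}+8D(J-1)\le\frac{\beta^2}4+\frac{\beta^2}2\le\beta^2.$$

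Writing $\xi_r=Z_r-\bar Z_r$, we have
$$\mu_l(x)-m(x)=\Big\langle\phi(x),V^{-1}\Big(\sum_r(\xi_r-b_r)\phi(x_r)-m\Big)\Big\rangle.$$
Also, $\|\sum_rb_r\phi(x_r)\|^2_{V^{-1}}\le\sum_rb_r^2$. Combining this with (F2) yields
$$|\mu_l(x)-m(x)|\le\sigma_l(x)\big(2\nu\sqrt D+\beta+B\big)\le2\beta\sigma_l(x).$$

If round $t$ has stage $i\ge1$, then $\sigma_{i-1}(x_t)\le w_{i-1}/(8\beta)$. Thus $|\mu_{i-1}(x_t)-m(x_t)|\le w_{i-1}/4$, which proves the claim. The case $i=0$ is immediate. ∎

#### A.1.4 Safety

Let $G_{t,j}$ be the event that $t\le\mathcal T$, round $t$ is $j$-dangerous, and $Q_j(t)\le M$. This event is determined before $K_t$ is drawn. Since $\Pr(K_t>j)\le2p\Pr(K_t=j)$,
$$\Pr(G_{t,j},K_t>j)\le2p\Pr(G_{t,j},K_t=j).$$
Each occurrence of the event on the right increases $Q_j$. It therefore occurs in at most $M+1$ rounds on every sample path.

On $\mathcal E\cap\{\mathcal T=t\}$, Lemma 2 shows that $a_0$ is safe. Hence $t$ is an expansion round, and it is $j$-dangerous for some $j<K_t$. By Lemma 1, $G_{t,j}$ holds. Therefore
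$$\Pr(\mathcal E,\mathcal T<\infty)\le\sum_{j,t}\Pr(G_{t,j},K_t>j)\le2pJ(M+1)\le\delta/2.$$

#### A.1.5 Bounding the cumulative regret

Let $E_i$ count the expansion rounds of stage $i$, and let $F_i<n_i$ count those with $K_t=J-1$. The process $\exp(p^{J-1}E_i/2-F_i)$ is a supermartingale. Except with probability $e^{-D}$, we thus have at all times
$$E_i\le2(n_i+D)p^{1-J}\le4n_ip^{1-J}.$$
Similarly, if $H_T$ counts the rounds up to $T$ with $K_t\ge1$, then $\exp(H_T-2pT)$ is a supermartingale. Except with probability $e^{-D}$, we have $H_T\le2pT+D$ for all $T$.

These events and $\mathcal E$ fail with total probability at most $2(I+J)e^{-D}\le\delta/4$. Adding $\delta/2$ for safety and $\delta/4$ for the confidence bounds on $f$ gives at most $\delta$. Suppose that none of these failures occurs.

By Lemma 2 and Assumption 3, the best safe value in a round of stage $i$ is at most
$$\max\{\mathrm{UCB}_t(\hat s,x_t),\ \mathrm{UCB}_t(a_0,x_t)+L_fw_i\}.$$
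A non-expansion round therefore has regret at most $2\beta_t^f\sigma^f_{t-1}(s_t,x_t)+L_f\epsilon$. An expansion round with $K_t=0$ has regret at most $2\beta_t^f\sigma^f_{t-1}(s_t,x_t)+L_fw_i$. Every other round has regret at most $2B_f$. Using (F3) and Cauchy–Schwarz,
$$R_T\le4\beta_T^f\sqrt{T\gamma_T^f}+L_f\epsilon T+L_f\sum_{i<I}w_iE_i+2B_f(2pT+D).$$

The parameter choices give $1/p=O(\nu^4IJ^4D^3/(\delta\epsilon^2))$. Hence
$$\sum_{i<I}w_iE_i\le2^{10}\beta^2Dp^{1-J}/\epsilon\le\epsilon T_\epsilon^+.$$
Since $p\le\epsilon$ and $D\le\epsilon T_\epsilon^+$, the bound follows. For tracking, the same argument applies with $\sigma^f=0$ and $L_f=B_f=1$. ∎

### A.2 Proof of Theorem 2

#### A.2.1 The instances

The noise is standard Gaussian. The hard instance is $g_0(s,x)=h+(1-\rho)(s-1)$. Its boundary is $m\equiv1$, and throughout this proof we write $u_t=1-s_t$.

For an affine function $v$ taking values in $[0,1]$ on the possible contexts, define the alternative
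$$g_v(s,x)=h+\max\{(1-\rho)(s-1),\ s-1+v(x)\}.$$
Its slopes are $1-\rho$ and $1$, and its boundary is $1-v$. Moreover,
$$g_v(s_t,x_t)-g_0(s_t,x_t)=[v(x_t)-\rho u_t]_+. \tag{4}$$
An action is thus unsafe for $g_v$ when $u_t<v(x_t)$, and carries no information about it when $u_t\ge v(x_t)/\rho$.

**Scales.** For $j=1,\dots,J$, set
$$\epsilon_j=\epsilon\rho^{j-1},\qquad\zeta=\frac{\epsilon_J}{2J},\qquad z_j=\epsilon_j-j\zeta.$$
Put $z_0=\infty$ and $z_{J+1}=0$. The $z_j$ are decreasing, and for $1\le j\le J$,
$$z_j\ge\epsilon_j/2,\qquad z_j+\zeta\le\min\{\epsilon_j,\ \rho z_{j-1}\}. \tag{5}$$

**Branching numbers.** Let $c_0=2^{-14}$. We choose positive integers $b_2,\dots,b_J$ such that $N_j=\prod_{l>j}b_l$ satisfies
$$b_j\le\frac{c_0}{j^2\delta\epsilon_j^2},\qquad\frac{T\epsilon^2}{32c_0}\le N_1\le2T. \tag{6}$$
To see that this is possible, note that $j\epsilon_j\le\epsilon/(1-\rho)\le\sqrt{c_0}$, so each upper limit on $b_j$ is at least 1. The product of their integer parts is at least
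$$\Big(\frac{c_0}{2J^2\delta\epsilon^2}\Big)^{J-1}\rho^{-J(J-1)}=\frac{2J^2\epsilon^2}{c_0}\,T_\epsilon^-\ge\frac{T\epsilon^2}{32c_0}.$$
Among choices meeting the lower bound on $N_1$, take one with the smallest product. Decreasing any $b_j\ge2$ by one at most halves the product, and $T\epsilon^2/(32c_0)\le T$. Hence $N_1\le2T$.

**Contexts.** Take $\kappa=\lceil8\ln(8JT)\rceil$ identical trees, with roots on level $J$ and leaves on level 1. A node on level $j\ge2$ has $b_j$ children, so each tree has $N_j$ nodes on level $j$.

There are at most $2\kappa JT$ nodes. By (2) and (F4), we can assign each node $n$ a unit vector $e_n\in\mathbb R^d$, with pairwise inner products at most $\chi=\rho^{J-1}/(4\kappa J^2)$ in absolute value.

To draw a context, independently choose a uniform leaf in each tree and *mark* the nodes on its path to the root. Set
$$x=\frac1{\kappa J}\sum_{n\text{ marked}}e_n,$$
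so that $\|x\|\le1$.

**Alternatives.** Let $\Omega$ be the set of all leaves. For $\omega\in\Omega$, let $\omega_j$ be its ancestor on level $j$, with $\omega_1=\omega$. Define
$$v_\omega(x)=\frac\zeta2+\kappa J\sum_{j=1}^J(z_j-z_{j+1})\langle e_{\omega_j},x\rangle.$$
Its linear part has norm at most $\kappa J\epsilon\le\epsilon\sqrt d$.

Let $j_t(\omega)$ be the lowest level on which $\omega$ has a marked ancestor in round $t$. In $v_\omega(x_t)$, the inner products between identical nodes contribute exactly $z_{j_t(\omega)}$. The others contribute at most $\kappa J\chi\epsilon=\zeta/2$ in absolute value. Thus
$$z_{j_t(\omega)}\le v_\omega(x_t)\le z_{j_t(\omega)}+\zeta. \tag{7}$$
In particular, each $g_{v_\omega}$ is a valid instance.

The set $\Omega_{t,j}=\{\omega:j_t(\omega)\le j\}$ consists of the leaves below one uniform level-$j$ node of each tree. It contains exactly a fraction $1/N_j$ of $\Omega$.

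#### A.2.2 Three likely events

Probabilities below refer to $g_0$ unless stated otherwise. Give round $t$ the *charge* $1/N_j$, where $j\in\{1,\dots,J\}$ is the largest index with $u_t<z_j$. The charge is zero if $u_t\ge z_1$.

Let $\mathcal T$ be the first round at which the total charge reaches $32\delta$, or $T+1$ if this does not happen by round $T$. Since $N_j$ is non-increasing in $j$,
$$\#\{t<\mathcal T:u_t<z_j\}\le32\delta N_j\qquad(1\le j\le J). \tag{8}$$

Let $\Lambda_t(\omega)$ be the likelihood ratio of $g_{v_\omega}$ to $g_0$ after $t$ observations. We use the following terms.

- A leaf $\omega$ is *discredited* in round $t<\mathcal T$ if $\Lambda_t(\omega)\le1/2$.
- It is *hit* in round $t\le\min\{\mathcal T,T\}$ if $u_t<v_\omega(x_t)$ and it was not discredited earlier.
- It is *fresh* in round $t$ if it was neither hit nor discredited earlier.

**Few leaves are discredited.** Let $\Delta_t(\omega)$ be the mean shift (4). By (5) and (7), if $j_t(\omega)=j$ then $\Delta_t(\omega)\le\epsilon_j\mathbf 1\{u_t<z_{j-1}\}$. By (6) and (8), on every sample path,
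$$\frac1{|\Omega|}\sum_\omega\sum_{t<\mathcal T}\Delta_t(\omega)^2\le\frac{T\epsilon^2}{N_1}+\sum_{j=2}^J32\delta N_{j-1}\frac{\epsilon_j^2}{N_j}\le32c_0\sum_{j\ge1}j^{-2}\le64c_0.$$

Stop the likelihood ratio of $\omega$ when it is discredited, or just before observation $\mathcal T$, and call the result $\Lambda$. Whether $t<\mathcal T$ is known before observation $t$. Hence $\mathbb E\Lambda=1$ and $\mathbb E[-\ln\Lambda]\le\frac12\mathbb E\sum_{t<\mathcal T}\Delta_t(\omega)^2$.

The function $z-1-\ln z$ is nonnegative, and exceeds $1/6$ on $(0,1/2]$. It follows that
$$\Pr(\omega\text{ is discredited})\le3\,\mathbb E\sum_{t<\mathcal T}\Delta_t(\omega)^2.$$
The expected discredited fraction is at most $192c_0<1/64$. With probability at least $7/8$, this fraction is below $1/8$.

**Few leaves are hit.** The event that $\omega$ is first hit in round $t$ is determined before observation $t$, and on it $\Lambda_{t-1}(\omega)>1/2$. Its probability under $g_0$ is therefore at most twice its probability under $g_{v_\omega}$.

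These events are disjoint over $t$, and each entails an unsafe action under $g_{v_\omega}$. By $\delta$-safety, $\Pr(\omega\text{ is hit})\le2\delta$. With probability at least $7/8$, the fraction of leaves ever hit is below $16\delta\le1/8$.

**New contexts meet many fresh leaves.** The fresh set is determined before $x_t$ is drawn. Given the past, the fresh proportion of $\Omega_{t,j}$ is an average of $\kappa$ independent variables in $[0,1]$. Its mean is the fresh proportion of $\Omega$.

If this mean is at least $3/4$, Hoeffding's inequality shows that at least half of $\Omega_{t,j}$ is fresh, except with probability $e^{-\kappa/8}$. This implication holds for all $t$ and $j$ with probability at least $1-JTe^{-\kappa/8}\ge7/8$.

#### A.2.3 Bounding the cumulative regret

With probability at least $5/8$, all three events hold. At least $3/4$ of the leaves are then fresh in every round $t\le\min\{\mathcal T,T\}$.

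By (7), such a round with charge $1/N_j$ hits every fresh leaf of $\Omega_{t,j}$. The fraction of newly hit leaves is thus at least half the charge. If $\mathcal T\le T$, the total fraction hit would be at least $16\delta$, a contradiction.

Hence $\mathcal T=T+1$. By (6) and (8), at most $32\delta N_1\le T/2$ rounds have $u_t<z_1$. Since every $u_t$ is nonnegative, $R_T\ge z_1T/2\ge\epsilon T/4$. ∎

### A.3 Proof of Theorem 3

Use (F4) with $\chi=\rho/2$ to obtain $N=\lfloor e^{\rho^2d/16}\rfloor$ unit vectors, and draw contexts uniformly from them. The first $T$ contexts are distinct with probability at least $1-T^2/(2N)\ge15/16$.

For each such vector $e$, let $v_e(x)=(\langle e,x\rangle+\rho/2)/(1+\rho/2)$. Then $v_e(e)=1$, and $v_e\in[0,\rho]$ at every other context. By (4), $g_{v_e}(0,x)=g_0(0,x)$ for $x\ne e$.

Run the algorithm on $g_0$, and suppose that the contexts are distinct and the certifying property holds. If $s_1=\dots=s_{t-1}=0$, then the alternative with $e=x_t$ agrees with $g_0$ at all earlier samples. Its only safe dose at $x_t$ is zero, so $s_t=0$. By induction, $R_T=T$. ∎

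### A.4 Proof of Theorem 4

The proof combines pairwise tests (Birgé, 1983), entrywise matrix powers (Alon, 2009), and the determinant argument used for eluder dimension (Russo and Van Roy, 2013).

Put $\ell=1-\rho$ and $\xi=\ell/(32T)$. Every boundary is within $\xi/2$ of a polynomial of degree at most $r$. For the affine class, $r=1$. For the squared exponential kernel, directional derivatives of order $n$ are at most $BC^n\sqrt{n!}$, so Taylor's theorem gives $r=O(\ln T)$.

There is therefore a $\xi$-cover $\mathcal N$ consisting of such polynomials, bounded by $B+1$, with $\ln|\mathcal N|=O\big(\binom{r+d}d\ln\frac{B+1}\xi\big)$. Let $m^\circ\in\mathcal N$ approximate $m$.

#### A.4.1 The algorithm

Initially, all members of $\mathcal N$ survive. In round $t$, let $m_t$ be a survivor with the smallest value at $x_t$, and play $m_t(x_t)-\xi$ clipped to $[0,1]$. Play zero if none survives.

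For each power of two $w\in[T^{-1/2},1]$, set
$$\tau_w=\ell w/32\ge\xi,\qquad M_w=\lceil2\tau_w^{-2}\ln(2T|\mathcal N|^2/\delta)\rceil.$$
Say that round $t$ *$w$-separates* the ordered pair $(m',m'')$ if
$$\ell\,(m'(x_t)-s_t)\ge m''(x_t)-s_t+4\tau_w.$$
Once this has happened $M_w$ times, average $Z_t-(m''(x_t)-s_t)$ over those rounds. Discard $m''$ if the average exceeds $2\tau_w$, and discard $m'$ otherwise.

With probability at least $1-\delta$, the noise in every such average is below $\tau_w$ in absolute value. As long as the actions are safe, (1) shows that each term has mean at most $\tau_w$ if $m''=m^\circ$, and at least $3\tau_w$ if $m'=m^\circ$. By induction, $m^\circ$ survives and all actions are safe. The same induction applies to any valid $g'$ that agrees with $g$ at the earlier samples, so the algorithm is certifying.

#### A.4.2 Bounding the cumulative regret

Fix $w$, and consider the rounds with $u_t\in(w/2,w]$. Join $t'<t$ by an edge if round $t'$ $w$-separates $m_t$ and $m^\circ$ in either order. Both functions survive at time $t$, so $t$ has fewer than $2M_w$ earlier neighbors. Greedy coloring splits these rounds into $2M_w$ independent sets.

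Within one such set, let $y_{tt'}=(m_t(x_{t'})-s_{t'})/u_{t'}$. The choice of $s_t$ gives $y_{tt}\le\ell/16$. For $t'<t$, non-separation and $5\tau_w\le\ell u_{t'}/2$ give $y_{tt'}\in[\ell/2,\,2/\ell]$. For a positive integer $\kappa$, define
$$A_{tt'}=\Big(\frac{1-\ell y_{tt'}/2}{1-\ell^2/32}\Big)^\kappa.$$
The diagonal entries are at least 1, and the entries below the diagonal lie in $[0,e^{-\ell^2\kappa/5}]$. All entries are bounded in absolute value by $G^\kappa$, where $G=8(B+2)T$. Expanding in powers of $m_t(x_{t'})$ shows that
$$\operatorname{rank}A\le D_\kappa:=(\kappa+1)\binom{\kappa r+d}d.$$

Suppose that the set has at least $n=\lfloor e^{\ell^2\kappa/5}\rfloor$ elements, and keep the first $n$. An orthonormal basis of the row space gives $A_{tt'}=\langle a_t,b_{t'}\rangle$ in dimension at most $D_\kappa$, with $\|b_{t'}\|\le1$ and $\|a_t\|^2\le nG^{2\kappa}$.

Let $V_t=(nG^{2\kappa})^{-1}\mathrm{Id}+\sum_{t'<t}b_{t'}b_{t'}^\top$. Then $\|a_t\|^2_{V_t}\le2$, so $A_{tt}\ge1$ forces $\|b_t\|^2_{V_t^{-1}}\ge1/2$. Each step multiplies the determinant by at least $3/2$, and hence
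$$n\le3D_\kappa\ln(1+n^2G^{2\kappa}). \tag{9}$$

For the affine class, the binomial theorem gives $\binom{\kappa+d}d\le e^{\ell^2\kappa/10}(11/\ell^2)^d$. Thus (9) fails for some $\kappa=O_\rho(d+\ln\ln G)$, for which $n\le C_\rho^d\,\mathrm{polylog}\,T$. For the squared exponential kernel, $D_\kappa=(\kappa\ln T)^{O(1)}$. Thus (9) fails for some $\kappa=O(\ln\ln G)$, for which $n=\mathrm{polylog}\,T$.

With these choices, each independent set has fewer than $n$ elements. Therefore
$$R_T\le\sqrt T+\sum_w2wM_wn=O\big(n\ell^{-2}\sqrt T\ln(T|\mathcal N|/\delta)\big).\qquad∎$$

### A.5 Proof of Proposition 1

Write $\phi_t=\phi(x_t)$, let $V_t$ be as in (F2), and start from $\theta_1=0$. In round $t$, project $\theta_t$ in the $V_{t-1}$-norm onto the convex set $\{\theta:0\le\langle\theta,\phi_t\rangle\le1\}$, which contains $m$. Call the result $\tilde\theta_t$.

Play $s_t=\langle\tilde\theta_t,\phi_t\rangle$, and set $\theta_{t+1}=\tilde\theta_t+V_t^{-1}\phi_tZ_t/(1-\rho)$. Then
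$$\|\theta_{t+1}-m\|_{V_t}^2\le\|\theta_t-m\|_{V_{t-1}}^2+u_t^2-\frac{2u_tZ_t}{1-\rho}+\frac{Z_t^2\|\phi_t\|_{V_t^{-1}}^2}{(1-\rho)^2}.$$
By (1), $u_t\bar Z_t\ge(1-\rho)u_t^2$, and the conditional mean of $Z_t^2$ is at most $2\nu^2$. Summing and applying (F3) gives $\mathbb E\sum_tu_t^2\le B^2+4\nu^2\gamma_T/(1-\rho)^2$. Cauchy–Schwarz completes the proof. ∎

### A.6 Proofs of the Corollaries

**Inequality (3).** For the affine class, $\gamma_n\le(d+1)\ln(1+n)$, and we can take $\ln|\mathcal N|\le(d+1)\ln(3B/\tau)$. Thus $D=Cd\ln(dT/\delta)$ is admissible whenever $\epsilon\ge1/T$.

Take $\epsilon=CJ_+^2D^{3/2}\sqrt{\ln(2T)}\,\Phi(J_+)/T$, rounded up to a power of two. If $\epsilon\le1/2$, then $T_\epsilon^+\le T$, and Theorem 1 gives $R_T\le10\epsilon T$. Otherwise, always playing zero suffices. For the lower bound, take the largest $\epsilon$ allowed by Theorem 2 with $J=J_-$.

**Corollary 1.** Suppose that $\rho$ is fixed and $\ln T\le d^{o(1)}$. Then
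$$2J_\pm=(1+o(1))\frac{\ln d}{\ln(1/\rho)},\qquad\rho^{-(J_--1)/2}=d^{1/4-o(1)}.$$
The prefactors in (3) change $\ln R_T^*$ by $O(\ln d)$. In part (a), this is $o(\ln T/\ln d)$, which proves the claim.

For part (b), if $\ln T\le c\ln^2d$ with $c$ small, the minimum in (3) is its first term. If $\ln T=C\ln^2d$ with $C$ large, the upper bound is $o(T)$.

For part (c), we have $2\alpha(J-1)<1<2\alpha J$. Hence $J_-=J_+=J$ for large $d$, and the prefactors are $T^{o(1)}$. ∎

**Corollary 2.** Hadamard's inequality gives $\gamma_n\le\frac12\sum_l\ln(1+n\lambda_l)$, which yields the stated information gains.

For the upper bounds, discarding the coordinates beyond $N$ changes a function by at most $B(\sum_{l>N}\lambda_l)^{1/2}$. Covering the remaining coefficients gives $\ln|\mathcal N|=O(\ln^6(1/\tau))$ in (a), and $\ln|\mathcal N|=O(\tau^{-2/3}\ln(1/\tau))$ in (b). For small $\epsilon$, we conclude:

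- in (a), $D=\ln^7(1/\epsilon)$ is admissible, and $\ln T_\epsilon^+=O(\ln(1/\epsilon)\ln\ln(1/\epsilon))$;
- in (b), $D=\epsilon^{-2}$ is admissible, and $\ln T_\epsilon^+=O(\ln^2(1/\epsilon))$.

Choosing the smallest $\epsilon$ with $T_\epsilon^+\le T$ proves the upper bounds.

For the lower bounds, embed Theorem 2 in the first $d$ coordinates. Take $d=\lceil\ln^4T\rceil$ in (a), and $d=\lceil e^{c\sqrt{\ln T}}\rceil$ with $c$ small in (b). In both cases, set
$$J=\Big\lfloor\frac{\ln d}{16\ln(1/\rho)}\Big\rfloor,\qquad\epsilon=T^{-1/J}.$$
For large $T$, we have $\epsilon\le2^{-7}(1-\rho)$. Condition (2) holds because $\rho^{-2J}\le d^{1/8}$ and $\ln^3T\le d^{3/4}$. Also, $T_\epsilon^-\ge(2^{-15}J^{-2})^JT^2\ge T$, because $J\ln J=o(\ln T)$.

Finally, $d\epsilon^2\le\lambda_d/\lambda_0$ in both cases. Every boundary used therefore has squared norm at most $1/\lambda_0+d\epsilon^2/\lambda_d\le B^2$. Theorem 2 gives $R_T^*\ge T^{1-1/J}/4$, which is the claimed rate in each case. ∎

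## B DISCUSSION

### B.1 The Meaning of the Safety Guarantee

Theorem 1 provides the usual guarantee: with probability at least $1-\delta$, no unsafe action occurs in the entire run. This probability includes the algorithm's own randomness. Contexts may depend on all past draws, but not on the current draw $K_t$. If an application requires a certificate for each individual action, then Theorems 3 and 4 describe the cost instead.

### B.2 Remaining Gaps

The polynomial prefactors in (3) do not match: for fixed $\rho$, they are roughly $d^{1/4}$ and $d^{3/2}$. Accordingly, we do not determine the constant in $d^{\Theta(\ln d)}$. We also do not determine the exact exponent when $\ln T$ lies between a small power of $d$ and a multiple of $d$.

Theorem 1 is not tight for every kernel, as Theorem 4 shows. Both safe algorithms enumerate a cover whose size is exponential in the effective dimension. Finally, our lower bounds use the fact that the algorithm does not choose $x_t$, and we make no claim that they hold when it does.
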